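# Nearest Neighbor Classification with Several Imbalanced Classes: Optimal Rates and the Limits of Binary Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imbalanced problem with more than two classes is often solved by combining the decisions of binary classifiers. We show that this practice can lose a polynomial factor in the rate of convergence, and we determine the loss exactly. We allow arbitrary class sizes and a different smoothness for the density ratio of each pair of classes. First, we construct a nearest neighbor classifier that compares two classes through a chain of other classes. It attains the minimax rate without knowing the smoothness and without any logarithmic factor. Next, we find the best rate that can be reached by combining a bounded number of binary decisions. The lower bound holds for every output code, every choice of binary learners and every decoding rule. The two rates agree for balanced data, but for imbalanced data the ratio of their exponents can be arbitrarily large. We also find the exact rate for reductions to subsets of $r$ classes, for every $r$.

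## 1 Introduction

The nearest neighbor classifier (Cover and Hart, 1967) favors the classes that are well represented in the training sample. The usual remedies are weighting, undersampling and oversampling (e.g., Chawla et al., 2002). Garg, Ghosh and Sarkar (2022) proposed an alternative based on inverse sampling. They enlarge the neighborhood of a test case until it contains $k$ minority observations, and judge the number of majority observations in it by a negative binomial $p$-value. For more than two classes, they combine binary decisions by one-vs-one or one-vs-rest elimination (OvO+ and OvR+). They prove consistency when the class proportions have positive limits. This leaves open whether anything is lost by splitting an imbalanced problem into binary ones.

Existing theory suggests that little is lost. The minimax results of Hang et al. (2021) and Chatterji et al. (2022) impose one level of smoothness on the whole problem. The smallest class then determines the rate, and undersampling essentially attains it. Related bounds are given by Khim et al. (2020) and Aghbalou et al. (2023). Reductions to binary problems (Dietterich and Bakiri, 1995; Allwein et al., 2000) have been compared empirically (Rifkin and Klautau, 2004), through regret transforms (Beygelzimer et al., 2009) and for fixed hypothesis classes (Daniely et al., 2012). These comparisons do not give the best nonparametric rate that a reduction can achieve.

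In this article, we find that rate, along with the best rate among all classifiers. A rare class may be a smooth modification of one large class while differing in a rough way from another. The comparison with the second class should then pass through the first. We show that the minimax rate is determined by the worst link of the best such chain. In contrast, the rate of the best binary reduction is determined by the worst pair of classes.

Several ingredients come from earlier work. Products of intermediate density ratios were used by Rhodes et al. (2020), and pairwise probability estimates were combined by Hastie and Tibshirani (1998). The benefit of a smooth offset between two problems is familiar in transfer learning (Du et al., 2017). Our lower bound adapts the Ramsey argument of Chandra, Furst and Lipton (1983) from communication complexity. The main difficulty in doing so is that all the learners share one random training sample.

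Section 2 describes the proposed classifier and derives its rate. Section 3 proves its optimality and gives the exact rates of reductions. Section 4 contains some concluding remarks, and one technical lemma is proved in the Appendix.

## 2 The proposed classifier

Consider $J\ge2$ classes with distributions $P_1,\dots,P_J$ and densities $f_1,\dots,f_J$ on $\mathbb R^d$. The training sample consists of $n$ independent labeled observations, each coming from Class-$l$ with probability $\pi_l$. We write $n_l=n\pi_l$ and assume only that $n_1\ge\dots\ge n_J\ge1$.

Let $\mu=J^{-1}\sum_lP_l$, $\eta_l=f_l/\sum_jf_j$ and $g_{ij}=\log(f_i/f_j)$. We evaluate a classifier $\delta$ by its average recall $\mathcal R(\delta)=J^{-1}\sum_lP_l(\delta=l)$. This is maximized by the Bayes rule $\delta^*=\arg\max_lf_l$, and the regret of $\delta$ is
$$\mathcal E(\delta)=\mathcal R(\delta^*)-\mathcal R(\delta)=\int\big\{\max_l\eta_l(x)-\eta_{\delta(x)}(x)\big\}\,d\mu(x).$$

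Suppose that we have $N_i\ge N_j\ge k$ observations from Classes $i$ and $j$. Let $B$ be the smallest closed ball around $x$ containing $k$ observations from Class-$j$, and let $M$ be the number of Class-$i$ observations in it. This is the count used by Garg et al. (2022). Instead of turning it into a decision, we use it to estimate $g_{ij}(x)$:
$$\hat g_{ij}(x)=\log\frac{(M+1)/N_i}{k/N_j},\qquad \hat g_{ji}(x)=-\hat g_{ij}(x).\tag{1}$$
If $N_i=N_j$, the class with the larger index plays the role of $j$.

Now take a tree $\mathcal T$ with the $J$ classes as its vertices. The score of Class-$l$ is the sum of the estimates (1) along the path from $l$ to $1$, so it estimates $g_{l1}(x)$. Let $\delta_{\mathcal T,k}(x)$ be the class with the highest score. The same $k$ is used on all links. A link between two large classes therefore uses a small ball, and a link involving a rare class uses a large one.

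**Algorithm 1.**

1. Split the observations of each class, in their given order, into a fitting half and a validation half. An odd observation goes to the fitting half. If some class has fewer than two observations, return the constant classifier $1$.
2. From the fitting halves, construct $\delta_{\mathcal T,k}$ for every tree $\mathcal T$ and every $k\in\{1,2,4,\dots\}$ not exceeding the smallest fitting half.
3. Return the candidate $\hat\delta$ with the highest average recall on the validation halves.

All ties are resolved in a fixed order, so the algorithm involves no randomization.

### 2.1 Rate of convergence

Fix $L>0$, $\alpha\ge0$, $C_0\ge1$ and exponents $a_{ij}=a_{ji}>0$ for $i\neq j$. Let $\Delta(x)$ be the difference between the two largest of $\eta_1(x),\dots,\eta_J(x)$. Let $\mathcal P$ be the set of all $(P_1,\dots,P_J)$ satisfying the following conditions.

**(A1)** All densities are positive on a set $\Omega$ with $\mu(\Omega)=1$, and for all $i\ne j$ and $x,y\in\Omega$,
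$$|g_{ij}(x)-g_{ij}(y)|\le L\,\mu\big(B(x,\|x-y\|)\big)^{a_{ij}}.$$

**(A2)** $\mu(\Delta\le t)\le C_0t^\alpha$ for all $t>0$.

Here $B(x,t)$ is the closed ball of radius $t$. Condition (A1) is the smoothness condition of Chaudhuri and Dasgupta (2014), applied to log density ratios. It holds with $a_{ij}=\beta_{ij}/d$ if $g_{ij}$ is Hölder of order $\beta_{ij}\le1$ and $\mu(B(x,t))$ is at least a constant multiple of $t^d$ up to the diameter of $\Omega$. The densities themselves need not be continuous. Condition (A2) is the usual margin condition (see Audibert and Tsybakov, 2007), and it is vacuous for $\alpha=0$.

Throughout, we write $\bar a=\max a_{ij}$ and assume that
$$\alpha\bar a<1,\qquad a_{il}\ge\min(a_{ij},a_{jl})\ \text{ for distinct } i,j,l.\tag{2}$$
The first condition corresponds to the usual range $\alpha\beta<d$. The second involves no loss of generality. Indeed, since $g_{il}=g_{ij}+g_{jl}$, we can raise $a_{il}$ to the smallest exponent on any path from $i$ to $l$ if we replace $L$ by $JL$.

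Constants $c,C>0$ may change from line to line. They may depend on $J,L,\alpha,C_0$ and the exponents, but never on the class sizes. Define
$$\rho_{ij}=\min(n_i,n_j)^{-a_{ij}/(2a_{ij}+1)},\qquad \varepsilon_*=\max_{j\ge2}\ \min_{i<j}\ \rho_{ij}.$$
Note that $\rho_{ij}\le\varepsilon$ if and only if $\min(n_i,n_j)\ge\varepsilon^{-2-1/a_{ij}}$. The first lemma shows that a direct comparison of two classes achieves the accuracy $\rho_{ij}$.

**Lemma 1.** *Assume (A1). Let $\rho_{ij}\le\varepsilon\le1$ and $\varepsilon^{-2}/2\le k\le\varepsilon^{-2}$. Suppose that $\hat g_{ij}$ is computed from fixed numbers $N_l\ge\max(k,n_l/4)$ of observations, $l=i,j$. Then, for $x\in\Omega$ and $0<t\le1$,*
$$P\big(|\hat g_{ij}(x)-g_{ij}(x)|>t\big)\le Ce^{-ct^2/\varepsilon^2}.$$

*Proof.* Each log ratio has oscillation at most $L$ on $\Omega$, and it cannot be positive everywhere or negative everywhere. So all log ratios are bounded by $L$ in absolute value. We may assume that $N_j\le N_i$. We may also assume that $t/\varepsilon$ exceeds a large constant, since the claim is trivial otherwise. Write
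$$\hat g_{ij}(x)-g_{ij}(x)=\log\frac{N_jP_j(B)}{k}+\Big\{\log\frac{P_i(B)}{P_j(B)}-g_{ij}(x)\Big\}+\log\frac{M+1}{N_iP_i(B)}.$$
The variable $P_j(B)$ is the $k$-th order statistic of $N_j$ uniform variables. By the Chernoff bounds for the binomial distribution, the first term has absolute value at most $t/3$, except with probability $2e^{-ckt^2}$. Suppose that this is the case.

Then $\mu(B)\le e^{L+1}k/N_j\le C\varepsilon^{1/a_{ij}}$. Since $P_i(B)=\int_Be^{g_{ij}}dP_j$, (A1) bounds the absolute value of the second term by $L\mu(B)^{a_{ij}}\le C\varepsilon\le t/3$.

Given $B$, the count $M$ is binomial with mean $N_iP_i(B)\ge e^{-L-1}k$. Adding one to $M$ changes its ratio to this mean by at most $C\varepsilon^2$. So the third term also has absolute value at most $t/3$, except with probability $2e^{-ckt^2}$. ∎

**Lemma 2.** *Assume (A2). If a random classifier $\delta$ satisfies $P(\max_lg_{l,\delta(x)}(x)>t)\le Ce^{-ct^2/\varepsilon^2}$ for all $x\in\Omega$ and $0<t\le1$, then $E\,\mathcal E(\delta)\le C'\varepsilon^{1+\alpha}$.*

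*Proof.* The loss $\max_l\eta_l(x)-\eta_{\delta(x)}(x)$ is at most $\min\{1,\max_lg_{l,\delta(x)}(x)\}$. It is either zero or at least $\Delta(x)$. Splitting its range at the points $2^s\varepsilon$, we get
$$E\,\mathcal E(\delta)\le\varepsilon\,\mu(\Delta\le\varepsilon)+C\sum_{s\ge1}2^s\varepsilon\,\mu(\Delta\le2^s\varepsilon)\,e^{-c4^{s-1}}\le C'\varepsilon^{1+\alpha}.\qquad∎$$

**Theorem 1.** *For all class sizes, the classifier of Algorithm 1 satisfies $\sup_{\mathcal P}E\,\mathcal E(\hat\delta)\le C\varepsilon_*^{1+\alpha}$.*

*Proof.* We have
$$\varepsilon_*\ge n_J^{-\bar a/(2\bar a+1)},\tag{3}$$
so we may assume that $n_J$ is large. Except with probability $Je^{-n_J/8}\le C\varepsilon_*^{1+\alpha}$, every Class-$l$ has at least $n_l/2$ observations. We condition on labels for which this holds.

Let $\mathcal T$ join each $j\ge2$ to a class $i<j$ that minimizes $\rho_{ij}$. Let $k$ be a power of two in $[\varepsilon_*^{-2}/2,\varepsilon_*^{-2}]$. By (3), $k\le n_J/4$, so $\delta_{\mathcal T,k}$ is one of the candidates. If it assigns $x$ to Class-$j$, then each $g_{lj}(x)$ is at most twice the sum of the absolute estimation errors on the links of $\mathcal T$. Lemmas 1 and 2 give $E\,\mathcal E(\delta_{\mathcal T,k})\le C\varepsilon_*^{1+\alpha}$.

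The selection step follows the standard hold-out argument (see Massart, 2007). Condition also on the fitting halves. Let $V\ge n_J/5$ be the size of the smallest validation half, and let $K\le C\log V$ be the number of candidates. For a candidate $\delta$, the validation estimate $\hat{\mathcal E}(\delta)$ of $\mathcal R(\delta^*)-\mathcal R(\delta)$ is unbiased. It is a sum of independent terms bounded by $1/V$, with total variance at most $\mu(\delta\ne\delta^*)/V$. By (A2),
$$\mu(\delta\ne\delta^*)\le\inf_{t>0}\{C_0t^\alpha+\mathcal E(\delta)/t\}\le C\,\mathcal E(\delta)^{\alpha/(1+\alpha)}.$$
The inequalities of Bernstein and Young now show that, with probability at least $1-2Ke^{-u}$, every candidate satisfies
$$|\hat{\mathcal E}(\delta)-\mathcal E(\delta)|\le\tfrac12\mathcal E(\delta)+C(u/V)^{(1+\alpha)/(2+\alpha)}.$$
For $u>V$, this holds trivially. Since $\hat\delta$ minimizes $\hat{\mathcal E}$, integration over $u$ gives
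$$E\,\mathcal E(\hat\delta)\le3E\,\mathcal E(\delta_{\mathcal T,k})+C(\log n_J/n_J)^{(1+\alpha)/(2+\alpha)}.$$
As $\alpha\bar a<1$, we have $1/(2+\alpha)>\bar a/(2\bar a+1)$. By (3), the last term is at most $C\varepsilon_*^{1+\alpha}$. ∎

### 2.2 An illustrative example

Consider three classes on $[0,1]$, with densities bounded away from zero and sizes $n_1=n_2=N^2$, $n_3=N$. Let $g_{23}$ be Lipschitz, and let $g_{12}$ and $g_{13}$ be Hölder of order $1/4$. Thus $a_{23}=1$ and $a_{12}=a_{13}=1/4$, and
$$\rho_{12}=\rho_{23}=N^{-1/3},\qquad\rho_{13}=N^{-1/6}.$$
The tree $1-2-3$ learns the rough part of $g_{13}$ from the two large classes and only its smooth part from the rare class. For $\alpha<1$, Algorithm 1 has regret $O(N^{-(1+\alpha)/3})$.

We show next that every binary reduction has worst-case regret of order at least $N^{-(1+\alpha)/6}$ here, however large the first two classes may be. So it needs the square of the number of rare observations. Lowering $a_{12}=a_{13}$ and increasing $n_1,n_2$ replaces the square by any power.

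## 3 Classification based on reductions

A *learner* is specified by some disjoint nonempty groups of classes. Its *view* of a training observation is the feature vector together with the group containing the label. If no group contains the label, the view is a blank. The learner's output is an arbitrary function of the test case $x$ and its views of the $n$ observations.

A *reduction of size $m$* has at most $m$ learners, each with at most $m$ possible outputs. It also has a decoder, which maps $x$ and these outputs to a class. The groups, the learners and the decoder may depend on $n_1,\dots,n_J$ and the parameters of $\mathcal P$. The learners and the decoder may share a random seed independent of the data. We consider two families.

- In an *$r$-class reduction*, each learner has at most $r$ groups, and each group is a single class.
- In a *binary reduction*, each learner has two groups, which may be arbitrary unions of classes.

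Binary reductions include one-vs-one voting, one-vs-rest voting, fixed label trees and all output codes with discrete outputs. They include elimination schemes, since the decoder can choose which outputs to consult. In particular, they include OvO+, and also OvR+ when its residual ties are resolved without the numerical $p$-values. Every classifier is a $J$-class reduction of size $J$.

For $2\le r\le J$, define
$$\varepsilon_r=\max_{i\ne j}\ \min_{\substack{i=l_1,\,l_2,\dots,\,l_t=j\\ t\le r}}\ \max_{s<t}\ \rho_{l_sl_{s+1}},$$
where the minimum is over chains of distinct classes. In particular, $\varepsilon_2=\max_{i<j}\rho_{ij}$.

To identify $\varepsilon_J$, put $D(u,a)=\{u\}\cup\{l\neq u:a_{lu}>a\}$. By (2),
$$a_{ll'}\le a\quad\text{whenever } l\in D(u,a)\text{ and } l'\notin D(u,a).\tag{4}$$
Let $j$ attain the maximum in the definition of $\varepsilon_*$, and let $a=\max_{i<j}a_{ij}$. Then $D(j,a)$ contains no index below $j$. Any chain from $j$ to $1$ must leave this set, and by (4) it does so through a link with $\rho\ge\varepsilon_*$. Together with the tree used in Theorem 1, this gives $\varepsilon_J=\varepsilon_*$.

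**Theorem 2.** *Suppose that $C_0$ exceeds a constant depending only on $J,L,\alpha$ and $\bar a$. Fix $m\ge J^2$. Then the following hold uniformly over all class sizes, with constants that may also depend on $m$.*

*(i) For each $2\le r\le J$, the infimum of $\sup_{\mathcal P}E\,\mathcal E(\delta)$ over all $r$-class reductions of size $m$ is of exact order $\varepsilon_r^{1+\alpha}$. In particular, the minimax regret over all classifiers is of exact order*
$$\Big(\max_{j\ge2}\ \min_{i<j}\ \rho_{ij}\Big)^{1+\alpha},$$
*and Algorithm 1 attains it.*

*(ii) The infimum of $\sup_{\mathcal P}E\,\mathcal E(\delta)$ over all binary reductions of size $m$ is of exact order*
$$\Big(\max_{j\ge2}\ \max_{i<j}\ \rho_{ij}\Big)^{1+\alpha},$$
*and one-vs-one voting attains it.*

If the class sizes are equal, (2) shows that no chain improves on a direct link. All the $\varepsilon_r$ then coincide, and one-vs-one voting is rate optimal. The loss is therefore caused by imbalance.

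At the other extreme, all $J$ classes may be needed at once. Take $n_l=N^{2^{J-l}}$ and $2+1/a_{il}=3\cdot2^{J-1-i}$ for $i<l$. Then $\rho_{il}=N^{-2^{1+i-l}/3}$. For $J\ge3$, we get $\varepsilon_J=N^{-1/3}$ but $\varepsilon_{J-1}=N^{-1/6}$.

### 3.1 Two lemmas for the lower bounds

By repeating learners, we may assume that there are exactly $m$ of them. We use the theorem of Hales and Jewett (1963) in the following form. There is an integer $q=q(m)$ such that every coloring of the words in $\{1,\dots,m\}^q$ with $m^m$ colors has a monochromatic line. A line consists of the $m$ words obtained by fixing the letters outside a nonempty set of positions and writing one common letter in all those positions.

Let $\mathcal Z=\{0,\dots,q\}^m$. Given two classes $i\neq j$, put $y_z=j$ if $\sum_sz_s\ge q$, and $y_z=i$ otherwise.

**Lemma 3.** *Let $\mathcal D_z$, $z\in\mathcal Z$, be random training samples. Suppose that there are samples $\tilde{\mathcal D}_z$ on one probability space such that*

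*(a) the laws of $\mathcal D_z$ and $\tilde{\mathcal D}_z$ are within $1/(2|\mathcal Z|)$ in total variation, and*

*(b) for every $s$, the view that learner $s$ has of $\tilde{\mathcal D}_z$ does not depend on $z_s$.*

*Then, for every $x$, the reduction satisfies $\sum_zP(\delta(x;\mathcal D_z)\ne y_z)\ge1/2$.*

*Proof.* Fix the seed and a realization of all the $\tilde{\mathcal D}_z$. Color $z$ by the vector of the $m$ outputs at $x$, and give each word the color of its vector of letter counts. A monochromatic line yields $z\in\mathcal Z$ and $t\ge1$ such that $\sum_sz_s=q-t$ and the points $z+te_1,\dots,z+te_m$ have one color. Here $e_s$ is the $s$-th unit vector.

By (b), learner $s$ has the same output at $z$ as at $z+te_s$. Hence $z$ has this color too, and the decoder gives the same answer at $z$ and $z+te_1$. Since $y_z\ne y_{z+te_1}$, one of these answers is wrong. Take expectations and use (a). ∎

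Next, we construct the distributions. Let $\Gamma=3mq$ and $\tau=\kappa\varepsilon$, where $\varepsilon\le\varepsilon_0$. We first choose the constant $\kappa>0$ small enough, and then the constant $\varepsilon_0>0$ small enough. Put
$$h(a)=\lceil a^{-1}\log_2(1/\varepsilon)\rceil,\qquad h_0=1+\lceil\alpha\log_2(1/\tau)\rceil,\qquad w=2^{-h_0}.$$
Then $\tau^\alpha/4<w\le\tau^\alpha/2$. Since $\alpha\bar a<1$, we have $h(a)>h_0$ for all $a\le\bar a$ when $\varepsilon_0$ is small.

Let $H=m+\max h(a_{ll'})$. For each $\omega\in\{0,1\}^H$, take a ball of radius $4^{-H}/10$ centered at $(\sum_h\omega_h4^{-h},0,\dots,0)$. Let $\mu_0$ be the uniform distribution on the union of these balls. From now on, densities are taken with respect to $\mu_0$ and are constant on each ball.

We identify the ball $\omega$ with the dyadic subinterval of $[0,1)$ whose binary digits are $\omega$. A *cell* of depth $h$ is a dyadic interval $I$ of length $|I|=2^{-h}$. The function $\psi_I$ equals $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $A=[0,w)$, and put
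$$b_j=1,\qquad b_i=1+(q-\tfrac12)\tau,\qquad b_l=1-3\Gamma\tau\quad(l\ne i,j).$$

**Lemma 4.** *Let $F_1,\dots,F_J$ be functions on $A$ such that*

*(F1) each $F_l$ has average $1$ on $A$, and $|F_l-1|\le\Gamma\tau$;*

*(F2) $F_l/F_{l'}$ is constant on cells of depth $h(a_{ll'})+m$;*

*(F3) $\{F_j(x)-F_i(x)\}/\tau$ is within $1/5$ of an integer $\nu(x)$ for every $x\in A$.*

*Then the functions $b_lF_l$ extend to the densities of a member of $\mathcal P$, with values in $[1/2,2]$. The extension outside $A$ does not depend on the $F_l$. At $x\in A$, the Bayes class is $j$ if $\nu(x)\ge q$ and $i$ otherwise, and its density exceeds all others by at least $\tau/4$.*

The proof is in the Appendix. We also use the following consequence of Pinsker's inequality and the $\chi^2$ bound on Kullback–Leibler divergence. For two systems of densities with values in $[1/2,2]$, the total variation distance between the laws of the training samples satisfies
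$$\mathrm{TV}^2\le\sum_ln_l\int(f_l-\tilde f_l)^2\,d\mu_0.\tag{5}$$

### 3.2 Proof of Theorem 2

**Upper bounds.** As in Theorem 1, we may assume that $n_J$ is large and that each Class-$l$ has at least $n_l/2$ observations. Take $k=\lfloor\varepsilon_r^{-2}\rfloor$. For each pair of classes, choose a chain of at most $r$ classes joining them, with $\rho\le\varepsilon_r$ on every link. One learner sums the estimates (1) along this chain and reports the winner of the pair. The decoder chooses a class with the most wins.

This class either beats any given rival or beats a class that beats the rival, since otherwise the rival would have more wins. So $\max_lg_{l,\delta(x)}(x)$ is at most twice the sum of the absolute errors on all the links used. Lemmas 1 and 2 give the bound $C\varepsilon_r^{1+\alpha}$. The case $r=2$ also gives the upper bound in (ii).

**Plan for the lower bounds.** In both parts, we choose $F_1,\dots,F_J$ at random so that (F1)–(F3) hold. We also find a set $A^+\subset A$ with $\mu_0(A^+)\ge2^{-m}w$. For each $x\in A^+$, some of the random variables form a uniform element $z$ of $\mathcal Z$, and $\nu(x)=\sum_sz_s$. We verify that the conditional laws of the training sample given $z$ satisfy the hypotheses of Lemma 3.

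The reduction then misses the Bayes class at $x$ with probability at least $1/(2|\mathcal Z|)$. Since $\mathcal E(\delta)=J^{-1}\int(\max_lf_l-f_\delta)\,d\mu_0$, Lemma 4 gives
$$\sup_{\mathcal P}E\,\mathcal E(\delta)\ge\frac{\tau}{4J}\cdot\frac{2^{-m}w}{2|\mathcal Z|}\ge c\,\varepsilon^{1+\alpha}.\tag{6}$$
We take $\varepsilon=\min(\varepsilon_r,\varepsilon_0)$, with $r=2$ in part (ii). As $\varepsilon_r\le1$, we have $\varepsilon\ge\varepsilon_0\varepsilon_r$, so (6) suffices.

**(i) Reductions to $r$ classes.** Let the pair $i,j$ attain the maximum in the definition of $\varepsilon_r$. We claim that, for each learner $s$, there are an exponent $a_s\in\{a_{ll'}\}$ and a set $D_s$ of classes such that

- $D_s$ contains exactly one of $i$ and $j$;
- $a_{ll'}\le a_s$ whenever $l\in D_s$ and $l'\notin D_s$;
- every $l\in D_s$ seen by learner $s$ has $n_l\le\varepsilon^{-2-1/a_s}$.

Let $\Lambda$ be the set of classes seen by the learner. If $\Lambda$ misses $i$ or $j$, let $D_s$ consist of one such class, and take $a_s=\bar a$.

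Otherwise, join $l,l'\in\Lambda$ when $\rho_{ll'}<\varepsilon$. Since $|\Lambda|\le r$, the classes $i$ and $j$ lie in different components of this graph. Let $u'<u$ be the smallest indices of these two components, and put
$$a_s=\max\{a_{lu}:l\in\Lambda,\ l<u\},\qquad D_s=D(u,a_s).$$
No $l<u$ is joined to $u$, so $n_u\le\varepsilon^{-2-1/a_s}$. All indices in $D_s\cap\Lambda$ are at least $u$, which gives the third property. The second is (4). These two properties show that no edge of the graph leaves $D_s$. Since $u\in D_s$ and $u'\notin D_s$, the first property follows.

Choose distinct integers $h_s\in[h(a_s),h(a_s)+m-1]$, for instance with $h_s\equiv s\pmod m$. For each $s$ and each cell $I\subset A$ of depth $h_s$, let $z_{s,I}$ be uniform on $\{0,\dots,q\}$, all independently. Put $\sigma_s=1$ if $j\in D_s$ and $\sigma_s=-1$ otherwise. Define
$$\xi_s=\sum_Iz_{s,I}\psi_I,\qquad F_l=\prod_{s:\,l\in D_s}(1+\sigma_s\tau\xi_s).$$
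The depths are distinct, so every nonempty product of different $\xi_s$ has integral zero. This gives (F1) for small $\tau$. The ratio $F_l/F_{l'}$ involves only factors with $a_s\ge a_{ll'}$, which gives (F2). Finally, $F_j-F_i=\tau\sum_s\xi_s+O(\tau^2)$, which gives (F3).

Let $A^+$ consist of the points $x\in A$ that lie, for every $s$, in the left half of their cell $I_s$ of depth $h_s$. For such an $x$, put $z_s=z_{s,I_s}$ and fix all the other variables.

Define $\tilde f_l$ like $f_l$, but with $z_s$ replaced by $0$ for every learner $s$ that sees Class-$l$. This is still a density. Each replacement that has any effect changes the density by $O(\tau)$ on $I_s$, and it concerns a class with $n_l|I_s|\le\varepsilon^{-2}$. By (5), the total variation distance is at most $C\kappa$. This gives (a) for small $\kappa$.

Now draw the $n$ labels once. For each observation, draw one feature vector from each distinct density $\tilde f_l$ that its class takes as $z$ varies. Let $\tilde{\mathcal D}_z$ use the feature vectors corresponding to $z$. The densities of the classes seen by learner $s$ do not involve $z_s$, so (b) holds.

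**(ii) Binary reductions.** Here a learner may see all the classes. We use the fact that it cannot notice observations moving between classes in the same group.

Choose $i<j$ with $\rho_{ij}=\varepsilon_2$, and put $a=a_{ij}$. Then $n_j\le\varepsilon^{-2-1/a}$. Divide the classes into three tiers. Tier 0 is $\{j\}$, tier 1 is the possibly empty set $D(j,a)\setminus\{j\}$, and tier 2 contains the rest, including $i$. Let $p(l)$ be the tier of Class-$l$. For a group $G$ and $\phi=(\phi_0,\phi_1,\phi_2)$, write
$$\langle G,\phi\rangle=\sum_{l\in G}n_lb_l\phi_{p(l)}.$$

*A direction for each learner.* For learner $s$, with groups $S$ and $T$, we construct $\phi^s,\tilde\phi^s\in[-2,2]^3$ such that
$$\phi^s_0-\phi^s_2=1,\qquad\langle S,\tilde\phi^s\rangle=\langle T,\tilde\phi^s\rangle=0.\tag{7}$$
If $j\notin S\cup T$, take $\phi^s=\tilde\phi^s=(1,0,0)$ and call $s$ *global*.

Otherwise, suppose that $j\in S$. Choose $u\in[0,1]$ with $\langle T,(0,u,u-1)\rangle=0$, and then $v\in\mathbb R$ with $\langle S,(v,u,u-1)\rangle=0$.

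- If $|v|>2$, take $\phi^s=\tilde\phi^s=(v,u,u-1)/(v-u+1)$ and again call $s$ *global*.
- If $|v|\le2$, take $\phi^s=(u,u,u-1)$ and $\tilde\phi^s=(v,u,u-1)$, and call $s$ *local*.

*The random densities.* Let $I$ range over the cells of depth $h(a)$ in $A$. Take $z_s$ for global $s$, and $z_{s,I}$ for local $s$, uniform on $\{0,\dots,q\}$. Take $\zeta_{I,1}$ and $\zeta_{I,2}$ uniform on $[0,1/8]$. All these variables are independent. With $\zeta_{I,0}=\zeta_{I,1}$, define
$$W_p=\tau\psi_A\sum_{s\text{ global}}z_s\phi_p^s,\qquad U_p=\tau\sum_I\psi_I\Big(\zeta_{I,p}+\sum_{s\text{ local}}z_{s,I}\phi^s_p\Big),$$
$$F_l=1+U_{p(l)}+(1+U_1)W_{p(l)}.$$
Each $W_p$ has integral zero and is constant on every $I$, while each $U_p$ integrates to zero on every $I$. This gives (F1) for small $\tau$.

Classes in the same tier have the same $F_l$. Since $U_0=U_1$, the ratio between tiers 0 and 1 is $(1+W_0)/(1+W_1)$, which is constant on each half of $A$. All remaining pairs have $a_{ll'}\le a$ by (4), and all the $F_l$ are constant on cells of depth $h(a)+1$. Thus (F2) holds. Condition (F3) follows from (7) and $|\zeta_{I,1}-\zeta_{I,2}|\le1/8$.

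Let $A^+$ consist of the points that lie in the left half of $A$ and in the left half of their own cell $I$. Fix $x\in A^+$ and its cell $I$. Put $z_s=z_{s,I}$ for local $s$, and fix the variables belonging to all other cells. Then $\nu(x)=\sum_sz_s$.

*Making the law affine in $z$.* Outside $I$, the densities are already affine in $z$. On $I$, a class in tier $p$ has
$$F_l=1+W_p+\tau\psi_I\Big(\zeta'_p+\sum_{s\text{ local}}z_s\phi_p^s\Big),\qquad\zeta'_p=\zeta_{I,p}+W_p\Big(\zeta_{I,1}+\sum_{s\text{ local}}z_s\phi_1^s\Big).$$
We make two changes.

First, in the displayed expression for $F_j$, replace $\zeta_0'$ by $0$ and each $\phi^s_0$ by $\tilde\phi^s_0$. This adds an $O(\tau)$ multiple of $\psi_I$ to $f_j$. Since $n_j|I|\le\varepsilon^{-2}$, (5) bounds the cost in total variation by $C\kappa$.

Given $z$, the densities now depend on $(\zeta_{I,1},\zeta_{I,2})$ only through $(\zeta_1',\zeta_2')$. This pair is the image of a uniform point of $[0,1/8]^2$ under an affine map whose coefficients are within $O(\tau)$ of those of the identity. Its law is therefore within $C\tau$ of the uniform law in total variation. Second, replace it by a single uniform point, used for every $z$.

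For small $\kappa$, the resulting samples satisfy (a). Given this uniform point, each of them consists of independent observations with law
$$Q+\sum_sz_s\lambda_s.$$
Here $Q$ does not depend on $z$, and the signed measure $\lambda_s$ has density $\tau\pi_lb_l\tilde\phi^s_{p(l)}\chi_s$ on Class-$l$, where
$$\chi_s=\psi_I\ \text{ for local }s,\qquad\chi_s=\psi_A\,(1+U_1\mathbb I_{A\setminus I})\ \text{ for global }s.$$

*The common probability space.* The image of $\lambda_s$ under the view of learner $s$ is zero. On the two groups, this follows from (7). On the blank, it follows from $\int\chi_s\,d\mu_0=0$. Hence the positive and negative parts $\lambda_s^\pm$ have the same image and the same total mass $\theta_s$.

If $\theta_s>0$, we can draw a pair of labeled observations $(O_s^+,O_s^-)$ with laws $\lambda_s^\pm/\theta_s$ that look identical to learner $s$. To do so, draw the view first, and then draw each observation conditionally on it. Now write
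$$Q+\sum_sz_s\lambda_s=\Big(Q-q\sum_s\lambda_s^-\Big)+\sum_s\big\{z_s\lambda_s^++(q-z_s)\lambda_s^-\big\}.$$
The first term is a nonnegative measure for small $\tau$, since $Q$ has density at least $\pi_l/2$ on Class-$l$.

Generate one observation for all $z$ at once, as follows. Select each pair $(s,t)\in\{1,\dots,m\}\times\{1,\dots,q\}$ with probability $\theta_s$. In that case, use $O_s^+$ if $t\le z_s$ and $O_s^-$ otherwise. With the remaining probability, draw from the normalized first term and use the result for every $z$.

This observation has the required law for each $z$. Changing $z_s$ can only exchange $O_s^+$ and $O_s^-$, which learner $s$ cannot distinguish. Taking $n$ independent copies gives (b), and (6) completes the proof. ∎

## 4 Concluding Remarks

We have found the minimax rate for nonparametric classification with several classes of arbitrary sizes and pairwise smoothness. The inverse sampling counts of Garg et al. (2022) contain enough information to attain it, with a single value of $k$. The loss occurs when these counts are turned into decisions before they are combined. No choice of groups, learners or decoder repairs this loss with a bounded number of binary decisions.

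The results have some limitations. The number of classes is fixed, and the constant in the lower bound decreases very quickly with $m$. Condition (A1) makes the classes overlap; some overlap is needed, because a class cannot serve as an intermediary where it has no mass. The lower bound does not apply to real-valued outputs, which Algorithm 1 itself uses, or to learners trained on the predictions of other learners. For $3\le r<J$, we have not determined the rate when the $r$ groups may be unions of classes.

## Appendix: Proof of Lemma 4

Put $\gamma=\min(4^{-\bar a}L/16,\,1/4)$. Since $w>\tau^\alpha/4$ and $\alpha\bar a<1$, we may assume that
$$10\Gamma\tau\le\gamma w^{\bar a},\qquad q\Gamma\tau\le1/20.\tag{8}$$
The complement of $A$ is the union of the cells $R_h=[2^{-h},2^{1-h})$, $1\le h\le h_0$. On $R_h$, set
$$f_i=1+\gamma2^{-h\bar a}\psi_{R_h},\qquad f_j=1-\gamma2^{-h\bar a}\psi_{R_h},\qquad f_l=1\quad(l\ne i,j).$$
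On $R_{h_0}$, which has length $w$, also add $1-b_l$ to each $f_l$. By (F1), each $f_l$ integrates to one. We have $|f_l-1|\le4\Gamma\tau$ on $A$ and $|f_l-1|\le2\gamma2^{-h\bar a}$ on $R_h$. So all values lie in $[1/2,2]$.

*The Bayes class.* On $A$, we have $f_j-f_i=F_j-F_i-(q-\frac12)\tau F_i$. By (F3) and (8), this is within $\tau/4$ of $\tau\{\nu(x)-q+\frac12\}$. Any other class has $f_l\le1-2\Gamma\tau\le f_j-\Gamma\tau$. This proves the last assertion of the lemma.

*Condition (A1).* Suppose that $x$ and $y$ lie in balls whose words first differ at position $h$. Then $\|x-y\|>\frac23\,4^{-h}$, while the cell of depth $h$ containing $x$ has Euclidean diameter less than $\frac13\,4^{-h}$. Hence $\mu(B(x,\|x-y\|))\ge|I|/4$, where $I$ is the smallest cell containing both points. It is thus enough to bound the oscillation of $g_{ll'}$ on each cell $I$ by $L(|I|/4)^{a_{ll'}}$.

First, let $I\subset A$. If its depth is at least $h(a_{ll'})+m$, the oscillation is zero by (F2). Otherwise, $|I|\ge2^{-m}\varepsilon^{1/a_{ll'}}$, and (F1) bounds the oscillation by $8\Gamma\kappa\varepsilon$. This is sufficient for small $\kappa$.

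On a cell contained in one half of some $R_h$, the oscillation is zero. Every remaining cell is $R_h$ or $[0,2^{1-h})$ for some $h\le h_0$. On such a cell, (8) gives $|f_l-1|\le2\gamma|I|^{\bar a}$ for all $l$. So the oscillation is at most $16\gamma|I|^{\bar a}\le L(|I|/4)^{a_{ll'}}$.

*Condition (A2).* We have $\mu\le2\mu_0$ and $\sum_lf_l\le2J$. On $A$, therefore, $\Delta\ge\tau/(8J)$. The set $A$ contributes to $\mu(\Delta\le t)$ only if $\tau\le8Jt$, and it then contributes at most $2w\le(8Jt)^\alpha$.

On $R_h$, (8) gives $\Delta\ge\gamma2^{-h\bar a}/(4J)$. These cells together contribute at most
$$\min\{1,\,4(4Jt/\gamma)^{1/\bar a}\}\le4(4Jt/\gamma)^\alpha.$$
Thus (A2) holds whenever $C_0\ge(8J)^\alpha+4(4J/\gamma)^\alpha$. This bound does not depend on $m$. ∎
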